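# Bootstrapping Regression Quantiles with $o(n/\log n)$ Continuous Regressors

Claude

*Autonomous unpublished manuscript*

Ghosh, Parr, Singh and Babu (1984) showed that the bootstrap variance of the sample median is consistent when some fractional moment is finite. We prove consistency in probability for any prescribed linear contrast of a regression quantile with $p$ coefficients, where $p\to\infty$ and $p\log n/n\to0$. The regressors, apart from the intercept, are sub-Gaussian and their one-dimensional projections have bounded densities. The errors have a fractional moment and a smooth, nondegenerate conditional density. The model may be heteroscedastic and misspecified, and the estimator is neither trimmed nor smoothed. In the same range the contrast is asymptotically normal about a nonrandom center. If the conditional density has four bounded derivatives, the bootstrap distribution is consistent for $p=o(n^{3/4})$. The standard conditions for normal approximation in this problem require $p$ to be smaller than $n^{1/3}$.

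*AMS subject classifications.* Primary 62E20; secondary 62G09, 62J05.

*Key words and phrases.* Bootstrap, regression quantile, standard error estimation, increasing dimension, complex Langevin equation.

## 1. Introduction and notation

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(x,y)$, where $x=(1,z)\in\mathbb R^p$. Both $p$ and the law of $(x,y)$ may depend on $n$. Fix $\tau\in(0,1)$ and put $\psi(r)=\tau-1\{r<0\}$ and $\rho(r)=r\psi(r)$. Let $\theta_0$ solve $E[\psi(y-x\cdot\theta_0)x]=0$, and write $\varepsilon=y-x\cdot\theta_0$. We do not assume that $x\cdot\theta_0$ is a conditional quantile of $y$.

The regression quantile $\hat\theta$ of Koenker and Bassett (1978) and its bootstrap version $\hat\theta^*$ minimize
$$\sum_{j=1}^n\rho(y_j-x_j\cdot\theta)\qquad\text{and}\qquad\sum_{j=1}^nk_j\rho(y_j-x_j\cdot\theta),$$
respectively. Here $k_j$ counts the appearances of observation $j$ in $n$ draws with replacement (Efron, 1979). An asterisk on $P$, $E$ or $\operatorname{Var}$ indicates conditioning on the data. For a nonrandom unit vector $\gamma=\gamma_n$, the bootstrap variance estimator is
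$$\hat\sigma^2=n\operatorname{Var}_*(\gamma\cdot\hat\theta^*).$$
The case $p=1$, $\tau=1/2$ is that of the sample median.

We use the following conditions, in which $K$ and $\alpha>0$ do not depend on $n$.

**(A)** $Ez=0$ and $Ezz^T=I$. For each unit vector $e$, $E\exp\{(e\cdot z)^2/K\}\le2$ and $e\cdot z$ has a density bounded by $K$.

**(B)** Given $x$, the error has a density $f(\cdot\mid x)$. This density and its first two derivatives are continuous and bounded by $K$. The eigenvalues of $H=E[f(0\mid x)xx^T]$ are at least $1/K$.

**(C)** $E|\varepsilon|^\alpha\le K$.

**(D)** $p\to\infty$ and $p\log n/n\to0$.

The standardization in (A) costs nothing, by equivariance. The coordinates of $z$ need not be independent. Put
$$\Sigma=E[\psi(\varepsilon)^2xx^T],\qquad V=H^{-1}\Sigma H^{-1},\qquad\sigma^2=\gamma\cdot V\gamma .$$
The eigenvalues of $H$, $\Sigma$ and $V$ are bounded away from zero and infinity.

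Almost surely, any $p$ of the $x_j$ are linearly independent and no $\theta$ fits more than $p$ observations exactly. A vector fitting $p$ observations exactly is called an *elemental fit*. Both minima above are attained at elemental fits of the original sample. If a minimizer is not unique, we choose an elemental one by any measurable rule.

For the median, the jackknife variance estimator is inconsistent. Ghosh, Parr, Singh and Babu (1984) showed that the bootstrap estimator can fail as well, because of very rare resamples, and that a fractional moment restores consistency. Babu (1986) weakened their tail condition. For regression quantiles with fixed $p$, Hahn (1995) proved consistency of the bootstrap distribution, and Kato (2011) obtained convergence of bootstrap moments over a compact parameter set. In general, consistency of the distribution implies only that the bootstrap standard error is conservative (Hahn and Liao, 2021).

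It is natural to ask how many coefficients can be fitted before the bootstrap standard error of such a nonsmooth estimator breaks down. For general designs, the normal approximations of Welsh (1989), He and Shao (2000) and Pan and Zhou (2021) use conditions such as $p^3(\log n)^2=o(n)$. The last of these papers and Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019) also treat weighted bootstraps. Smoothing the loss allows $p^{8/3}=o(n)$ (He, Pan, Tan and Zhou, 2023).

Much larger dimensions have been reached for least squares (Mammen, 1993), and for smooth losses with structured designs (Lei, Bickel and El Karoui, 2018; Bellec and Koriyama, 2024). When $p/n$ has a positive limit, El Karoui and Purdom (2018) find that the pairs bootstrap overestimates the variance. They show this by analysis for least squares and by simulation for median regression.

Theorem 1 below states that $\hat\sigma^2/\sigma^2\to1$ in probability under (A)–(D). Thus consistency persists to within a logarithmic factor of the largest possible dimension. Theorem 2 treats the sampling and bootstrap distributions. It involves the vector
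$$B_n=-\frac1nH^{-1}E\Big[\Big\{\big(\tau-\tfrac12\big)f(0\mid x)\,x\cdot H^{-1}x+\tfrac12f'(0\mid x)\,x\cdot Vx\Big\}x\Big].\tag{1.1}$$
For related bias formulas with fixed $p$, see Franguridi, Gafarov and Wüthrich (2025).

The proof for the median combines a known weak limit with uniform integrability. Here $\sqrt n\,\gamma\cdot(\hat\theta-\theta_0)$ need not even be tight.

**Example.** Assume (A) and (D). Let $\varepsilon$ be independent of $x$, with $\tau$-quantile zero and a fixed density having four bounded continuous derivatives. Suppose $f(0)>0$, $f'(0)=0$ and $\tau\ne1/2$. The first coordinate of $B_n$ is $(\frac12-\tau)p/\{nf(0)\}$. By Theorem 2, the error in the intercept, multiplied by $\sqrt n$, diverges if $p/\sqrt n\to\infty$.

We therefore study the density of the estimator directly. The starting point is the finite-sample formula of Koenker and Bassett (1978), which Portnoy (2012) combined with a local limit theorem for fixed $p$. After a minute random perturbation of the objective, the density becomes a single Fourier integral in $p+1$ variables. We show that the Hessian of its logarithm is asymptotically constant in operator norm. This controls every contrast, and it does not require evaluating the integral with small relative error.

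## 2. The main result

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix or multilinear form. Order symbols refer to these norms. For complex vectors, $a\cdot b=\sum a_jb_j$, without conjugation. Positive constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(n^{-l})$ for every $l$.

We begin with a lemma on complex integrals, whose constants do not depend on the dimension. Representing a complex weight by a diffusion in complex space is an idea of Parisi (1983), and the integration by parts behind it is discussed by Aarts, Seiler and Stamatescu (2010). Sjöstrand and Wang (1999) treat high-dimensional complex integrals by contour deformation.

**Lemma 1.** *There are absolute constants $c_0,\eta_0>0$ with the following property. Let $\Phi$ be holomorphic on $\mathbb B=\{u\in\mathbb C^m:|u|<5R\}$, and suppose that*
$$\Phi(0)=0,\qquad\sup_{\mathbb B}\|\nabla^2\Phi-I\|\le\eta\le\eta_0,\qquad m+|\nabla\Phi(0)|^2\le N\le c_0R^2 .$$
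*For bounded holomorphic $F$ on $\mathbb B$, put $Z=\int e^{-\Phi}$ and $\langle F\rangle=Z^{-1}\int Fe^{-\Phi}$, the integrals being over $\{u\in\mathbb R^m:|u|\le R\}$. Then:*

(i) *$|Z|\ge e^{-CN}$.*

(ii) *If $|F(u)|\le(\sqrt N+|u|)^l$ on $\mathbb B$, where $l\ge0$, then $|\langle F\rangle|\le C_lN^{l/2}$.*

(iii) *If $|\nabla F_j-a_j|\le\eta$ on $\mathbb B$ for constant vectors with $|a_j|\le1$, $j=1,2$, then*
$$\langle F_1;F_2\rangle:=\langle F_1F_2\rangle-\langle F_1\rangle\langle F_2\rangle=a_1\cdot a_2+O(\eta+e^{-cR^2}).$$

(iv) *$|\langle\partial_jF-F\partial_j\Phi\rangle|\le e^{-cR^2}\sup_{\mathbb B}|F|$.*

**Proof.** Put $W(u)=\Phi(u)-u\cdot u/2$. Take a smooth $\kappa:\mathbb C^m\to[0,1]$ which equals one on $|u|\le3R$, vanishes for $|u|\ge4R$, and has gradient $O(1/R)$. The field
$$\beta(u)=\nabla W(0)+\kappa(u)\{\nabla W(u)-\nabla W(0)\}$$
is $C\eta$-Lipschitz, and $|\beta(u)|\le\sqrt N+\eta\min(|u|,4R)\le R/2$.

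Let $O_t$ be the Ornstein–Uhlenbeck process in the *real* space $\mathbb R^m$, with generator $\Delta-u\cdot\nabla$ and $O_0=0$. Define a diffusion in $\mathbb C^m$ by
$$U_t^u=e^{-t}u+O_t-\int_0^te^{-(t-s)}\beta(U_s^u)\,ds.\tag{2.1}$$
For small $\eta_0$, Gronwall's inequality shows that $u\mapsto U^u_t$ is $e^{-t/2}$-Lipschitz. Also, (2.1) gives $E|U_t^0|^l\le C_lN^{l/2}$.

A net of $5^m$ directions shows that the event $\sup_{t\le R^2}|O_t|\le R$ fails with probability at most $e^{-cR^2}$. On this event, paths started in $|u|<3R/2$ stay in $|u|<3R$ up to time $R^2$. There $\beta=\nabla W$, so these paths depend holomorphically on $u$.

Suppose $\sup|F|\le1$, and put $g(t,u)=E(\kappa F)(U_t^u)$. By Cauchy's estimate, $\kappa F$ is $C/R$-Lipschitz. Hence $g(t,\cdot)$ is $Ce^{-t/2}/R$-Lipschitz, and $|\bar\partial g|\le Ce^{-cR^2}/R$ for $|u|\le R$, $t\le R^2$.

Let $\nabla$ and $\Delta$ act on the real part of $u$. For real $|u|\le R$, the backward equation reads
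$$\partial_tg=\Delta g-\nabla\Phi\cdot\partial g-\overline{\nabla\Phi}\cdot\bar\partial g=e^{\Phi}\operatorname{div}(e^{-\Phi}\nabla g)+O(e^{-cR^2}),$$
because $\nabla=\partial+\bar\partial$. On this real ball $|e^{-\Phi}|\le\exp(2N-|u|^2/4)$. Its integral over the ball is therefore at most $e^{CN}$, and its integral over the boundary is at most $e^{CN-R^2/8}$.

Multiply the backward equation by $e^{-\Phi}$, integrate over the ball and over $0\le t\le R^2$, and apply the divergence theorem. Since $g(R^2,u)=g(R^2,0)+O(e^{-R^2/2})$, we obtain, for small $c_0$ and general bounded $F$,
$$\Big|\int Fe^{-\Phi}-Z\,E(\kappa F)(U)\Big|\le e^{-cR^2}\sup|F|,\qquad U:=U^0_{R^2}.\tag{2.2}$$

Apply (2.2) with phase $u\cdot u/2+sW$, $0\le s\le1$, and with $F=W$. Since $|W(u)|\le\sqrt N|u|+\eta|u|^2$, the corresponding integrals $Z_s$ satisfy
$$|dZ_s/ds|\le CN|Z_s|+e^{-cR^2}.$$
As $Z_0\ge1$, it follows that $|Z_1|\ge e^{-CN}-e^{-cR^2}$. This proves (i) for small $c_0$. Dividing (2.2) by $Z$ now gives (ii). The divergence theorem and (i) give (iv).

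For (iii), assume $F_j(0)=0$ and put $F_j^\circ=a_j\cdot u+\kappa\,(F_j-a_j\cdot u)$. By (2.2), $\langle F_1;F_2\rangle$ differs by $O(e^{-cR^2})$ from the bilinear covariance of $F_1^\circ(U)$ and $F_2^\circ(U)$.

Shift the Brownian motion driving $O$ by a path of Cameron–Martin norm $d$. Then $O_t$ moves by at most $d$ for every $t$. By (2.1), $U_t^0$ moves by at most $2d$, and $U_t^0-O_t$ by at most $C\eta d$. Thus $F_j^\circ(U)-a_j\cdot O_{R^2}$ is $C\eta$-Lipschitz in this sense. By the Gaussian Poincaré inequality its variance is $O(\eta^2)$. Since $O_{R^2}$ has covariance $(1-e^{-2R^2})I$, (iii) follows. ∎

From now on assume (A), (B) and (D), and take $\theta_0=0$ without loss of generality. Condition (D) allows us to choose sequences $q$ and $R$ with
$$p+\log n=o(q),\qquad q=o\big(p\log(n/p)\big),\qquad q=o(R^2),\qquad R^2=o(n/\log n).\tag{2.3}$$
Put $h=\sqrt{p/n}$ and $\Theta=\{\theta:|\theta|^2\le q/n\}$.

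We treat the two estimators together, indexing them by $\mu$. For $\mu=1$ put $w_j=1$, and for $\mu=2$ put $w_j=k_j$. The objective is
$$\mathcal L(\theta)=\sum_jw_j\{\rho(\varepsilon_j-x_j\cdot\theta)-\rho(\varepsilon_j)\}.$$

In Lemmas 2–6 we condition on $\max_jk_j\le L:=\lceil\log n\rceil$. The complementary event has probability at most $n/L!$, which is negligible. Let $k$ be a Poisson variable of mean one conditioned to be at most $L$, independent of $(x,\varepsilon)$, and let $w$ be the corresponding weight. Then the $k_j$ are distributed as independent copies of $k$ conditioned on $\sum k_j=n$, an event of probability at least $c/\sqrt n$. Up to negligible errors, which we suppress,
$$Ek=\operatorname{Var}k=Ew=1,\qquad Ew^2=\mu .$$

**Lemma 2.** *Outside an event of negligible probability, the following holds for all $|v|\le2$: the function $\mathcal L(\theta)-v\cdot\theta$ has a minimizer, and all its minimizers lie in $\frac12\Theta$.*

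**Proof.** By Hoeffding's inequality, $\sum w_j^2\le3n$ except with negligible probability. Fix such weights, and let $r$ be the radius of $\frac12\Theta$. The function $E\mathcal L$ has zero gradient at the origin and Hessian $n\{H+O(|\theta|)\}$. So $E\mathcal L\ge cnr^2$ on $|\theta|=r$.

Let $Y=\sup_{|\theta|\le r}|\mathcal L-E\mathcal L|$, and let $s_j$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$E\Psi(Y)\le E\Psi\Big(4r\Big|\sum s_jw_jx_j\Big|\Big)$$
for convex increasing $\Psi\ge0$. The sum is sub-Gaussian with constant $C\sqrt n$, so $E\exp\{Y^2/(Cnr^2)\}\le e^{Cp}$. Hence $Y\le cnr^2/2$ except with probability $e^{Cp-c'q}$, which is negligible. On that event $\mathcal L(\theta)-v\cdot\theta>0$ for $|\theta|=r$, and convexity completes the proof. ∎

Let $G$ be an independent standard normal vector in $\mathbb R^p$, and put $\delta=n^{-2}$. For $t\in\{-1,0,1\}$, let $\tilde\theta_t$ minimize
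$$\mathcal L(\theta)-(t\gamma+\delta G)\cdot\theta$$
when a minimizer exists. It is then almost surely unique, because the conjugate of $\mathcal L$ is differentiable at almost every point of its domain. By Lemma 2, $\tilde\theta_t$ exists and lies in $\frac12\Theta$ except with negligible probability.

We shall compare $\gamma\cdot\tilde\theta_t$ with
$$T=\frac1n\sum_jw_j\psi(\varepsilon_j)\,x_j\cdot H^{-1}\gamma .$$
Fix $r_0>0$ and a smooth function $\chi$ with $|\chi|\le1$ which agrees with $\psi$ outside $[-r_0,r_0]$. Put
$$g(w,x,\varepsilon)=w\chi(\varepsilon)\,x\cdot H^{-1}\gamma,\qquad T_\chi=\frac1n\sum_jg_j,\qquad\Sigma_\chi=E[\chi(\varepsilon)\psi(\varepsilon)xx^T],$$
where $g_j=g(w_j,x_j,\varepsilon_j)$. For $\zeta=(\omega_0,\omega)\in\mathbb C\times\mathbb C^p$, define
$$\varphi_s(\theta,\zeta)=E\big[\{1+sg(w,x,\varepsilon)\}\exp\{ik\omega_0+iw\psi(\varepsilon-x\cdot\theta)\,x\cdot\omega\}\big],$$
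$$M_s(\theta,\zeta)=E\Big[\{1+sg(w,x,x\cdot\theta)\}\,wf(x\cdot\theta\mid x)\,e^{ik\omega_0}\Big(\int_{\tau-1}^{\tau}e^{iwa\,x\cdot\omega}da\Big)xx^T\Big].$$
We omit the subscript $s$ when it is zero.

**Lemma 3.** *The signed measure $E[\prod_j(1+sg_j);\ \tilde\theta_t\in d\theta]$ has density*
$$D_{t,s}(\theta)=C_n\int_{[-\pi,\pi]\times\mathbb R^p}\varphi_s^{\,n-p}\det M_s\ \exp\{-in\omega_0+it\gamma\cdot\omega-\delta^2|\omega|^2/2\}\,d\zeta,\tag{2.4}$$
*where $C_n>0$ does not depend on $\theta$, $s$ or $t$.*

**Proof.** A unique minimizer fits exactly a set $S$ of $p$ observations, all of positive weight. The elemental fit $\theta$ through $S$ is a minimizer if and only if
$$-\delta G=t\gamma+\sum_{j\notin S}w_j\psi(\varepsilon_j-x_j\cdot\theta)x_j+\sum_{j\in S}w_ja_jx_j\tag{2.5}$$
for some $a\in[\tau-1,\tau]^S$.

Let $X_S$ have rows $x_j$, $j\in S$. Changing variables from $\delta G$ to $a$ gives the Jacobian $|\det X_S|\prod_Sw_j$. Changing from $\varepsilon_S=X_S\theta$ to $\theta$ gives the factor $|\det X_S|\prod_Sf(x_j\cdot\theta\mid x_j)$. Express the density of $\delta G$ at the point (2.5) by Fourier inversion, and use
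$$1\Big\{\sum k_j=n\Big\}=\frac1{2\pi}\int_{-\pi}^\pi e^{i\omega_0(\sum k_j-n)}d\omega_0 .$$

The observations outside $S$ now contribute $\varphi_s^{n-p}$. Those in $S$ contribute $p!\det M_s$, by the identity
$$E\Big[(\det X_S)^2\prod_{j\in S}F(k_j,x_j)\Big]=p!\,\det E[F(k,x)xx^T],$$
which follows on expanding both determinants. Sum over $S$. The Gaussian factor justifies the interchanges of integration. ∎

In particular $D_t=D_{t,0}$ is the density of $\tilde\theta_t$, and
$$E(T_\chi\mid\tilde\theta_t=\theta)=\frac{\partial_sD_{t,s}(\theta)|_{s=0}}{nD_t(\theta)}.$$

**Lemma 4.** *For large $n$, $D_t$ is positive on $\Theta$. Uniformly on $\Theta$, we have $D_t/D_0\to1$, $|\nabla\log D_t|\le Cn$, and*
$$\nabla^2\log D_t(\theta)=-n\{(\mu V)^{-1}+o(1)\},\tag{2.6}$$
$$\nabla E(T_\chi\mid\tilde\theta_t=\theta)=H\Sigma^{-1}\Sigma_\chi H^{-1}\gamma+o(1).\tag{2.7}$$

**Proof.** Put $\Gamma=\operatorname{diag}(1,\mu\Sigma)$ and $u=(n\Gamma)^{1/2}\zeta$. We split (2.4) into the central zone $|u|\le R$ and its complement.

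*(I) The central zone.* Let $\xi=(\theta,\omega_0,\omega)$, with $\theta\in\Theta$ real and $\zeta$ complex, $|u|<5R$. We first show that the following derivatives in $\xi$ are bounded in operator norm: those of $\varphi$ up to order three, those of $M$ and $\partial_s\varphi_s$ up to order two, and those of $\partial_sM_s$ up to order one.

Integrate out $\varepsilon$, differentiate in unit directions, and test matrices against unit vectors. By (B), the resulting integrand is bounded by a polynomial in $k$ and in a bounded number of variables $|x\cdot e|$, $|e|=1$, multiplied by $\exp(k|\omega_0|+w|x\cdot\operatorname{Im}\omega|)$. By (A) and Hölder's inequality, its expectation given $k$ is at most
$$C(1+k)^C\exp\{C(1+k)R/\sqrt n+C(1+k)^2R^2/n\}.$$
Since $k\le L$, the exponent is $o(1+k)$ by (2.3). The expectation over $k$ is therefore bounded, as required.

It follows that $\varphi=1+o(1)$ and $M=H+o(1)$. At $s=0$ the integrand in (2.4) is thus $e^{nA}$, where
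$$A=\Big(1-\frac pn\Big)\log\varphi-i\omega_0+\frac1n\Big\{\log\det M+it\gamma\cdot\omega-\frac{\delta^2}2\omega\cdot\omega\Big\}$$
is holomorphic in $\zeta$. A first or second derivative of $\log\det M$ in unit directions is the trace of a matrix of bounded norm, and hence is $O(p)$. Computing the Hessian $J$ of $\log\varphi$ at zero, with $E\psi(\varepsilon)x=0$, gives
$$\nabla A=J\xi+O(h^2+|\xi|^2),\qquad\nabla^2A=J+o(1),\qquad J=\begin{pmatrix}0&0&-iH\\0&-1&0\\-iH&0&-\mu\Sigma\end{pmatrix}.\tag{2.8}$$

Differentiation in $s$ at zero multiplies the integrand by $nA_1$, where
$$A_1=(1-p/n)\,\partial_s\varphi_s/\varphi+n^{-1}\operatorname{tr}(M^{-1}\partial_sM_s).$$
The same bounds give
$$\nabla_\theta A_1=o(1),\qquad\nabla_\zeta A_1=i\big(\operatorname{Cov}(k,g),\ \mu\Sigma_\chi H^{-1}\gamma\big)+o(1).\tag{2.9}$$

For each $\theta\in\Theta$, Lemma 1 applies to $\Phi(u)=-n\{A(\theta,\zeta)-A(\theta,0)\}$, with $m=p+1$, $\eta=o(1)$ and $N=C(p+n|\theta|^2)\le Cq$. Denote its averages by $\langle\cdot\rangle_\theta$. Since $nA(\theta,0)=O(p)$, part (i) shows that the central integral has modulus at least
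$$n^{-(p+1)/2}e^{-Cq}.\tag{2.10}$$

*(II) The remaining zone.* Now $\zeta$ is real. Write $\omega=(\omega_1,\omega')$, where $\omega_1$ corresponds to the intercept, and let $[a]$ denote the distance from $a$ to $2\pi\mathbb Z$.

By (B), $Ef(0\mid x)\ge1/K$, while $f$ and $f'$ are bounded. Hence there is a set $\mathcal X$ of values of $x$, of probability at least $c$, on which each sign of $\varepsilon-x\cdot\theta$ has conditional probability at least $c$.

If $Y$ is the phase in the definition of $\varphi$, then $1-|\varphi|\ge cE[Y-a]^2$ for some real $a$. Compare the two signs at $k=1$, and then compare $k=0$ with $k=1$ at the positive sign. The triangle inequality gives
$$E\big([x\cdot\omega]^21_{\mathcal X}\big)\le C(1-|\varphi|),\qquad\omega_0^2\le C(1-|\varphi|)+C|\omega|^2.\tag{2.11}$$

Every unit projection of $z$ has variance one and density at most $K$. So, for small $c'$ and $\omega'\neq0$, the event $[x\cdot\omega]\le c'\min(|\omega'|,1)$ has probability less than $P(\mathcal X)/2$. Together with $[\omega_1]\le[x\cdot\omega]+|z\cdot\omega'|$, this yields
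$$1-|\varphi|\ge c\{\min(|\omega'|^2,1)+[\omega_1]^2\}.\tag{2.12}$$

For real $\zeta$, the derivatives in $\theta$ and $s$ used above remain bounded. By Hadamard's inequality, at $s=0$ the integrand of (2.4) and its first two derivatives in $(\theta,s)$ are bounded by
$$Cn^2\|M\|^{p-2}|\varphi|^{n/2}e^{-\delta^2|\omega|^2/2}.$$
We integrate this bound over three regions.

(a) If $|\omega'|>1$, then $|\varphi|\le1-c$. The contribution is at most $n^{Cp}e^{-cn}$.

(b) If $|\omega'|\le1$ and $|\omega_1|\le\pi$, then (2.11) and (2.12) give $1-|\varphi|\ge c|\zeta|^2$. The contribution from $|u|>R$ is at most $n^2C^pn^{-(p+1)/2}e^{-cR^2}$.

(c) Otherwise $|\omega'|\le1$ and $\omega=(2\pi l,0)+\omega^\circ$, with an integer $l\ne0$ and $|\omega^\circ_1|\le\pi$. Here $|\varphi|$ can be near one, but then the determinant is small. Indeed, for an integer $w\ge1$,
$$\Big|\int_{\tau-1}^\tau e^{iwa\,x\cdot\omega}da\Big|\le\min\Big(1,\frac{|x\cdot\omega^\circ|}{|2\pi l+x\cdot\omega^\circ|}\Big)\le|x\cdot\omega^\circ|.$$
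Thus $\|M\|\le C|\omega^\circ|$, while $1-|\varphi|\ge c|\omega^\circ|^2$. Summing the Gaussian factor over $l$ costs $C/\delta$. The contribution is at most
$$n^CC^p(p/n)^{(p-2)/2}n^{-(p+1)/2}.$$

By (D) and (2.3), each of these three bounds, divided by (2.10), is negligible.

*(III) Conclusion.* We may therefore compute with the central integral alone. By Lemma 1(ii) with $l=0$, we have $|\nabla\log D_t|\le Cn$. The same bound, applied to $e^{it\gamma\cdot\omega}-1$ under the averages for $t=0$, gives $D_t/D_0\to1$.

For real unit directions $e,e'$ in $\theta$, up to a negligible error,
$$\partial_e\partial_{e'}\log D_t=n\langle\partial_e\partial_{e'}A\rangle_\theta+n\langle\sqrt n\,\partial_eA;\sqrt n\,\partial_{e'}A\rangle_\theta .$$
The first term is $o(n)$ by (2.8). The gradient of $\sqrt n\,\partial_eA$ in $u$ is $\Gamma^{-1/2}(0,-iHe)+o(1)$. By Lemma 1(iii), the second term is $-n\,e\cdot H(\mu\Sigma)^{-1}He'+o(n)$. This proves (2.6).

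Likewise, up to a negligible error,
$$\partial_eE(T_\chi\mid\tilde\theta_t=\theta)=\langle\partial_eA_1\rangle_\theta+\langle\sqrt n\,\partial_eA;\sqrt nA_1\rangle_\theta .$$
Now (2.7) follows from (2.9) and Lemma 1(iii). ∎

We use the inequality of Brascamp and Lieb (1976) in the following form. If a probability density $e^{-U}$ on a ball satisfies $\nabla^2U\ge\lambda I$, then $\operatorname{Var}F\le\lambda^{-1}E|\nabla F|^2$. By (2.6), conditionally on $\tilde\theta_t\in\Theta$,
$$\operatorname{Var}F(\tilde\theta_t)\le\frac Cn\,E|\nabla F(\tilde\theta_t)|^2.\tag{2.13}$$

For the two weighting schemes, define
$$b_\mu=E(\tilde\theta_0\mid\tilde\theta_0\in\Theta),\qquad\mu=1,2.$$
These vectors do not depend on $\gamma$.

**Lemma 5.** *Every measurable minimizer $\check\theta$ of $\mathcal L$ satisfies*
$$E\big[\{\gamma\cdot(\check\theta-b_\mu)-T\}^2\,1\{\check\theta\in\Theta\}\big]=o(1/n).$$

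**Proof.** First condition on $\tilde\theta_t\in\Theta$. This changes the first two moments of $T$ and $T_\chi$ negligibly, since their fourth moments are bounded.

Put $U=-\log D_t$. Integrate by parts, using a smooth cutoff supported in $\Theta$ and equal to one on $\frac12\Theta$. By Lemma 2 and $|\nabla U|\le Cn$,
$$\operatorname{Cov}\{\partial_eU(\tilde\theta_t),\gamma\cdot\tilde\theta_t\}=e\cdot\gamma+o(1),$$
uniformly over unit $e$. By (2.6), $\partial_eU-n\,e\cdot(\mu V)^{-1}\theta$ is $o(n)$-Lipschitz. Hence (2.13) gives
$$n\operatorname{Cov}(\tilde\theta_t)\gamma=\mu V\gamma+o(1).$$
Combining this with (2.7) and (2.13), we obtain
$$n\operatorname{Cov}(\gamma\cdot\tilde\theta_t,T_\chi)=\mu\,\gamma\cdot H^{-1}\Sigma_\chi H^{-1}\gamma+o(1).$$

The weights are independent of the data and sum to $n$. Since $f\le K$,
$$n\operatorname{Var}T=\mu\sigma^2+o(1),\qquad n\operatorname{Var}(T-T_\chi)\le Cr_0+o(1),\qquad\|\Sigma-\Sigma_\chi\|\le Cr_0,$$
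with $C$ independent of $r_0$. Consequently $\limsup n\operatorname{Var}(\gamma\cdot\tilde\theta_t-T)\le C\sqrt{r_0}$ for $r_0\le1$. As $r_0$ is arbitrary, this variance is $o(1/n)$.

The mean of $T$ is negligible. Also $D_t/D_0\to1$ and (2.13) give $E\,\gamma\cdot(\tilde\theta_t-b_\mu)=o(n^{-1/2})$. Thus the assertion holds with $\tilde\theta_t$ in place of $\check\theta$.

Finally, comparison of the two objectives gives $(t\gamma+\delta G)\cdot(\tilde\theta_t-\check\theta)\ge0$. Except with negligible probability, all these minimizers are in $\Theta$ and $|G|\le n$. In that case
$$\gamma\cdot\tilde\theta_{-1}-1/n\le\gamma\cdot\check\theta\le\gamma\cdot\tilde\theta_1+1/n,$$
and the lemma follows. ∎

It remains to control the rare resamples. This is the only place where the moment condition is used.

**Theorem 1.** *Assume* (A)–(D). *For every nonrandom sequence of unit vectors $\gamma$,*
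$$\frac{n\operatorname{Var}_*(\gamma\cdot\hat\theta^*)}{\gamma\cdot H^{-1}\Sigma H^{-1}\gamma}\longrightarrow1\quad\text{in probability.}$$

**Proof.** For every unit vector $e=(e_1,e')$ and every $r>0$,
$$P(|e\cdot x|\le r)\le C\sqrt r.\tag{2.14}$$
For small $r$, this follows from the density bound if $|e'|\ge\sqrt r$, and from Chebyshev's inequality otherwise.

We claim that, with probability tending to one, the data have three properties:

(a) $\max_j|\varepsilon_j|\le n^{2/\alpha}$ and $\max_j|x_j|\le n$.

(b) Every elemental fit has norm at most $n^{Cp}$.

(c) For every unit $e$, fewer than $n/3$ indices satisfy $|e\cdot x_j|\le1/n$.

Property (a) follows from Markov's inequality. By (2.14) and a union bound, with probability tending to one every row of every $X_S$ is at distance at least $n^{-4p}$ from the span of the other rows. Then $\|X_S^{-1}\|\le\sqrt p\,n^{4p}$, which with (a) gives (b). For (c), use an $n^{-2}$-net of the sphere. The probability that (a) holds and (c) fails is at most $(Cn^2)^p2^n(C/\sqrt n)^{n/3}$, which tends to zero.

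For such data, comparison of the objective at $\hat\theta^*$ and at zero gives
$$\sum k_j|x_j\cdot\hat\theta^*|\le C\sum k_j|\varepsilon_j|.$$
By (a) and (c), $|\hat\theta^*|\le n^C$ whenever the resample has at least $n/3$ distinct observations. The remaining resamples have total probability at most $(2/3)^n$.

Let $\mathcal E$ be the event that $\max k_j\le L$ and $\hat\theta^*\in\Theta$. Its complement has negligible unconditional probability. For data satisfying (a)–(c),
$$E_*\big[|\hat\theta^*|^21_{\mathcal E^c}\big]\le n^CP_*(\mathcal E^c)+n^{Cp}(2/3)^n .$$
The right side is $o_P(1/n)$, by Markov's inequality and (D). Also $E[(|b_2|^2+T^2)1_{\mathcal E^c}]$ is negligible. Lemma 5 with $\mu=2$ therefore yields
$$E_*\{\gamma\cdot(\hat\theta^*-b_2)-T\}^2=o_P(1/n).\tag{2.15}$$

So the conditional standard deviations of $\gamma\cdot\hat\theta^*$ and $T$ differ by $o_P(n^{-1/2})$. Finally, $n\operatorname{Var}_*T$ is the empirical variance of the variables
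$$\ell_j=\psi(\varepsilon_j)\,x_j\cdot H^{-1}\gamma .$$
These have mean zero, variance $\sigma^2$ and bounded fourth moments. Their empirical variance is $\sigma^2+o_P(1)$, which completes the proof. ∎

## 3. The bootstrap distribution

A variance does not depend on the centers $b_1$ and $b_2$, but a distribution does. We show that resampling doubles the bias to first order.

**Lemma 6.** *Under* (A), (B) *and* (D), *$|b_\mu|=O(p/n)$. If the third and fourth derivatives of $f(\cdot\mid x)$ are also continuous and bounded by $K$, then*
$$b_\mu=\mu B_n+O(p^2/n^2+1/n).$$

**Proof.** Take $t=0$. For functions $F(\xi)$ holomorphic in $\zeta$, write
$$\mathbb EF=E\big\{\langle F(\tilde\theta_0,\cdot)\rangle_{\tilde\theta_0}\,\big|\,\tilde\theta_0\in\Theta\big\}.$$
The $\theta$ component of $\mathbb E\xi$ is $b_\mu$. We use two rules for this functional.

First, if $|F|\le(h+|\xi|)^l$, then
$$|\mathbb EF|\le C_l(h+|b_\mu|)^l.\tag{3.1}$$
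Indeed, Lemma 1(ii) bounds the inner average by $C_l(h+|\theta|)^l$, and (2.13) bounds the conditional $l$th moment of $|\tilde\theta_0-b_\mu|$ by $C_lh^l$.

Second, let $Y$ be a polynomial vector field of bounded degree whose coefficient forms have bounded norm. Up to a negligible error,
$$\mathbb E(Y\cdot\nabla A)=-n^{-1}\mathbb E\operatorname{div}Y.\tag{3.2}$$
In the $\zeta$ coordinates this is Lemma 1(iv). In the $\theta$ coordinates, replace $D_0$ by its central part and integrate by parts with the cutoff used in Lemma 5.

In particular, $\mathbb E\nabla A$ is negligible. The matrix
$$Q=-J^{-1}=\begin{pmatrix}\mu V&0&-iH^{-1}\\0&1&0\\-iH^{-1}&0&0\end{pmatrix}$$
has bounded norm. So (2.8) and (3.1) give $|\mathbb E\xi|\le C(h^2+|b_\mu|^2)$. Since $|b_\mu|\le|\mathbb E\xi|$ and $b_\mu=o(1)$, we conclude that $|\mathbb E\xi|=O(h^2)$. This proves the first assertion, and makes the right side of (3.1) $O(h^l)$.

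Under the additional smoothness, the argument in part (I) of Lemma 4 bounds five derivatives of $\varphi$ and three of $M$. Let $\Lambda_3,\Lambda_4$ be the third and fourth derivatives of $\log\varphi$ at zero. Then
$$\nabla A=\nabla A(0)+\nabla^2A(0)\xi+\tfrac12\Lambda_3(\xi,\xi)+\tfrac16\Lambda_4(\xi,\xi,\xi)+O\{(h+|\xi|)^4\},\tag{3.3}$$
where $\nabla A(0)=O(h^2)$ and $\nabla^2A(0)=J+O(h^2)$.

Let $\Psi$ be a trilinear form of bounded norm. In its first argument substitute $\xi=-Q\nabla A+O\{(h+|\xi|)^2\}$, and apply (3.2). The resulting divergence is a linear form in $\xi$ of norm $O(p)$. Hence
$$\mathbb E\Psi(\xi,\xi,\xi)=O(h^2|\mathbb E\xi|+h^4)=O(h^4).$$
For a bilinear form of bounded norm, substitute instead
$$\xi=-Q\{\nabla A-\nabla A(0)-\tfrac12\Lambda_3(\xi,\xi)\}+O\{(h+|\xi|)^3\}.$$
The trilinear bound and (3.2) then give
$$\mathbb E\Psi(\xi,\xi)=n^{-1}\sum_{j,l}\Psi_{jl}Q_{jl}+O(h^4).$$
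Applying $\mathbb E$ to (3.3), tested against an arbitrary unit vector, we obtain
$$\mathbb E\xi=n^{-1}Qd+O(h^4),\qquad d=n\nabla A(0)+\tfrac12\Lambda_3[Q],\tag{3.4}$$
where $\Lambda_3[Q]$ denotes contraction of two indices with $Q$.

It remains to compute $d$. With $f$ and $f'$ evaluated at $(0\mid x)$, put
$$v_1=E[f\,(x\cdot H^{-1}x)x],\qquad v_2=E[f'\,(x\cdot Vx)x],\qquad v_3=E[f'\,(x\cdot H^{-1}x)x].$$
Differentiating $\log\det M$ gives
$$n\nabla_\theta A(0)=v_3,\qquad n\nabla_\omega A(0)=i\mu(\tau-\tfrac12)v_1 .$$
The $\theta\theta\theta$, $\theta\theta\omega$ and $\theta\omega\omega$ blocks of $\Lambda_3$ are, respectively,
$$0,\qquad-iE[f'x^{\otimes3}],\qquad\mu(2\tau-1)E[fx^{\otimes3}].$$
The $\omega\omega\omega$ block meets only the zero block of $Q$, and the single coordinate $\omega_0$ contributes $O(1)$. Therefore $d_\theta=v_3-v_3+O(1)=O(1)$, and
$$d_\omega=i\mu(\tau-\tfrac12)v_1-\tfrac12i\mu v_2-i\mu(2\tau-1)v_1+O(1)=-i\mu\{(\tau-\tfrac12)v_1+\tfrac12v_2\}+O(1).$$
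The $\theta$ component of (3.4) is now $\mu B_n+O(h^4+1/n)$. ∎

**Theorem 2.** *Assume* (A), (B) *and* (D), *and let $\gamma$ be any nonrandom sequence of unit vectors.*

(i) *There are nonrandom vectors $b_1=O(p/n)$, not depending on $\gamma$, such that*
$$\sqrt n\,\gamma\cdot(\hat\theta-\theta_0-b_1)/\sigma\longrightarrow N(0,1)\quad\text{in law.}$$
*If $\tau=1/2$ and $f(\cdot\mid x)$ is even, then $b_1=0$.*

(ii) *Suppose also that the third and fourth derivatives of $f(\cdot\mid x)$ are continuous and bounded by $K$. Then $b_1=B_n+O(p^2/n^2+1/n)$. If moreover $p=o(n^{3/4})$, then*
$$\sup_r\big|P_*\{\sqrt n\,\gamma\cdot(\hat\theta^*-\hat\theta)\le r\}-P\{\sqrt n\,\gamma\cdot(\hat\theta-\theta_0)\le r\}\big|\longrightarrow0$$
*in probability.*

**Proof.** Lemmas 2 and 5 give, under the joint law of data and resample,
$$\gamma\cdot(\hat\theta-\theta_0)=\gamma\cdot b_1+\frac1n\sum\ell_j+o_P(n^{-1/2}),$$
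$$\gamma\cdot(\hat\theta^*-\hat\theta)=\gamma\cdot(b_2-b_1)+\frac1n\sum(k_j-1)\ell_j+o_P(n^{-1/2}).$$
The first expansion and Lyapunov's theorem prove the limit in (i). Under symmetry, reversing the signs of all errors and of $G$ reverses $\tilde\theta_0$, so $b_1=0$.

By the Berry–Esseen theorem, applied conditionally in the second expansion, the sampling and bootstrap laws are approximated in Kolmogorov distance by
$$N(\sqrt n\,\gamma\cdot b_1,\ \sigma^2)\qquad\text{and}\qquad N(\sqrt n\,\gamma\cdot(b_2-b_1),\ \sigma^2).$$
The errors are $o(1)$ and $o_P(1)$, respectively. By Lemma 6 the two means differ by $O(p^2n^{-3/2}+n^{-1/2})$. This proves (ii). ∎

## 4. Some remarks

Under (A)–(D), the interval centered at $\gamma\cdot\hat\theta$ and based on the bootstrap standard error has the right limiting coverage for $\gamma\cdot(\theta_0+b_1)$. It has the right coverage for $\gamma\cdot\theta_0$ if $p=o(\sqrt n)$, and throughout (D) for median regression with conditionally symmetric errors. Under the conditions of Theorem 2(ii), the interval obtained by inverting the bootstrap law of $\gamma\cdot(\hat\theta^*-\hat\theta)$ is valid for $p=o(n^{3/4})$. This includes cases, such as the Example, in which the bias exceeds the standard error by an unbounded factor.

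In practice $\hat\sigma^2$ is replaced by $n$ times the empirical variance of finitely many replicates. By (2.15) and Markov's inequality, Theorem 1 remains true if their number tends to infinity at any rate. If that number is also bounded by a power of $n$, condition (C) can be dropped, because with probability tending to one no replicate falls in $\mathcal E^c$.

The results have some limits. The convergence in Theorem 1 is in probability, whereas the theorem for the median is almost sure. Condition (A) excludes discrete regressors other than the intercept, since they create further peaks of $|\varphi|$ which part (II) of Lemma 4 does not control. We have not determined whether the logarithm in (D) can be removed, or whether the exponent $3/4$ is sharp.

## References

Aarts, G., Seiler, E. and Stamatescu, I.-O. (2010). Complex Langevin method: when can it be trusted? *Phys. Rev. D* **81** 054508.

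Babu, G. J. (1986). A note on bootstrapping the variance of sample quantile. *Ann. Inst. Statist. Math.* **38** 439–443.

Bellec, P. C. and Koriyama, T. (2024). Asymptotics of resampling without replacement in robust and logistic regression. arXiv:2404.02070.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *J. Econometrics* **213** 4–29.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7** 1–26.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **19**(5) 1–66.

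Franguridi, G., Gafarov, B. and Wüthrich, K. (2025). Bias correction for quantile regression estimators. arXiv:2011.03073.

Ghosh, M., Parr, W. C., Singh, K. and Babu, G. J. (1984). A note on bootstrapping the sample median. *Ann. Statist.* **12** 1130–1135.

Hahn, J. (1995). Bootstrapping quantile regression estimators. *Econometric Theory* **11** 105–121.

Hahn, J. and Liao, Z. (2021). Bootstrap standard error estimates and inference. *Econometrica* **89** 1963–1977.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *J. Econometrics* **232** 367–388.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* **73** 120–135.

Kato, K. (2011). A note on moment convergence of bootstrap M-estimators. *Statist. Decisions* **28** 51–61.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46** 33–50.

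Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* **172** 983–1079.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* **21** 255–285.

Pan, X. and Zhou, W.-X. (2021). Multiplier bootstrap for quantile regression: non-asymptotic theory under random design. *Inf. Inference* **10** 813–861.

Parisi, G. (1983). On complex probabilities. *Phys. Lett. B* **131** 393–395.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.* **40** 1714–1736.

Sjöstrand, J. and Wang, W.-M. (1999). Supersymmetric measures and maximum principles in the complex domain. Exponential decay of Green's functions. *Ann. Sci. École Norm. Sup.* **32** 347–414.

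Welsh, A. H. (1989). On M-processes and M-estimation. *Ann. Statist.* **17** 337–361.
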